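\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Acc}{\operatorname{Acc}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{A Mini-Batch Limit Law for Definable Sums of Smooth and Polyhedral Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kong showed that the mini-batch iterates of Bolte and Pauwels can wander forever in a flat set of minimizers. We determine their long-run behavior for a broad class of convex problems. Each summand is a differentiable convex function plus a piecewise-affine convex function and grows at most quadratically. The objective is definable and has a nonempty compact solution set $S$. The stepsizes are nonincreasing, are not square summable, and lose at most a bounded factor per unit of the clock $\sum_k\alpha_k^2$. As the steps become small, the iterates started near $S$ converge in this clock to a single reflected diffusion on $S$ with maximal monotone drift. No nondegeneracy of the objective or of the noise is needed. If $\alpha_k=o(1/\log k)$, the vector of individual losses converges in law, and the limit does not depend on the initial point, the stepsizes, or the subgradient selection. The same holds for the last iterate when some linear combination of the summands has a unique maximizer on $S$. The diffusion limit can fail to be unique if either definability or the splitting of the summands is dropped.
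\end{abstract}

\section{Introduction}\label{sec:introduction}

For the finite-sum problem
\begin{equation}\label{eq:objective}
 \min_{w\in\R^d}\Big[J(w):=\frac1n\sum_{i=1}^n f_i(w)\Big],
\end{equation}
Bolte and Pauwels \cite{BP} analyze a mini-batch method. With convex summands and their subdifferentials, it reads
\begin{equation}\label{eq:recursion}
 w_{k+1}=w_k-\alpha_kd_k,\qquad d_k\in\frac1{|B_k|}\sum_{i\in B_k}\partial f_i(w_k),
\end{equation}
where the $B_k$ are independent random batches. For definable summands, bounded iterates, and nonsummable steps with
\begin{equation}\label{eq:step}
 \alpha_k=o(1/\log k),
\end{equation}
they show that all accumulation points are critical, and they conjecture that the iterates converge. Kong \cite{Kong} disproved the conjecture. His two summands on $\R$ are convex and piecewise affine, and his block stepsizes turn the iterates into reflected random walks on the interval of minimizers.

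We ask what definability does guarantee when $\sum_k\alpha_k^2=\infty$. For convex smooth-plus-polyhedral summands of at most quadratic growth, with a compact solution set $S$ and stepsizes that do not drop abruptly, the answer is convergence in law. In the clock $\sum_k\alpha_k^2$, the iterates follow one reflected diffusion on $S$. The losses $(f_1(w_k),\dots,f_n(w_k))$ then have a limit law determined by the summands and the batch distribution. So does $w_k$, provided that some linear combination of the summands singles out a point of $S$. Without definability, these conclusions can fail even for Lipschitz convex summands on $\R^2$.

The main point is that the limit is unique. When $S$ has empty interior, the iterates fluctuate across $S$, and these fluctuations push them along $S$. The objective may grow at several different rates away from $S$, so the fluctuations occur on several time scales. They need not be reversible or ergodic, and we never identify their law. We show instead that every drift they can produce lies in the graph of one monotone operator.

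With square-summable steps, convergence of convex stochastic iterates is classical \cite{RS}. Bounded deterministic subgradient sequences of semialgebraic functions converge for steps of order $1/k$ \cite{LS,CS}. The diffusion limits closest to ours are those of Katzenberger \cite{Katz}, Li, Wang, and Arora \cite{LWA}, and Shalova, Schlichting, and Peletier \cite{SSP}. They allow nonconvex objectives, but need smoothness and a manifold of minimizers with nondegenerate normal Hessian. For degenerate minima, Larsson \cite{Larsson} studies Langevin dynamics along the zero set of an analytic potential, and Zhang, Mao, and Mukherjee \cite{ZMM} find scaling limits of invariant laws near a flat minimizer. To our knowledge, earlier work does not give a unique diffusion limit for \eqref{eq:recursion} that allows nonsmooth summands, a solution set with corners, arbitrary definable degeneracy, and singular anisotropic noise.

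Several ideas in the proof are borrowed. Averaging through occupation measures follows Kurtz \cite{Kurtz}. Testing against Kantorovich potentials is a known way to prove contraction for equations with monotone drift \cite{NPS}. Lemma~\ref{lem:transport} is a block version of a theorem of Carlier, Galichon, and Santambrogio \cite{CGS}, and the limit equation is C\'epa's multivalued Skorokhod problem \cite{Cepa}.

\vspace*{1em}
\noindent\textit{Notation}. We write $v^E$ for the orthogonal projection of a vector $v$ onto a subspace $E$, and $\proj_S$ for the projection onto a closed convex set $S$. The set of accumulation points of a sequence is $\Acc(\cdot)$, and $\ff:=(f_1,\dots,f_n)$. A subscript $B$ denotes the average over a batch $B$. Definability refers to an o-minimal expansion of the real field \cite{vdD}. The positive constants $c$ and $C$ may change from line to line.

\vspace*{1em}
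\noindent\textit{Organization}. Section~\ref{sec:construction} sets up the limit equation and states three theorems. Sections~\ref{sec:proof}, \ref{sec:law}, and \ref{sec:sharp} prove them in turn. Section~\ref{sec:discussion} records what remains open.

\section{Construction and main results}\label{sec:construction}

This section fixes the assumptions, isolates the sampling noise, and introduces the limit equation. We assume the following.
\begin{itemize}
\item[(A1)] Each $f_i:\R^d\to\R$ is convex with $f_i(w)\le C(1+|w|^2)$, and $S:=\operatorname{argmin}J$ is nonempty and compact.
\item[(A2)] Each $f_i$ equals $h_i+p_i$, where $p_i$ is a maximum of finitely many affine functions, and $h_i$ is convex and differentiable at some point of $S$.
\item[(A3)] The objective $J$ is definable.
\end{itemize}
These conditions cover Kong's example. They also cover linear models with absolute, quantile, hinge, Huber, logistic, or squared loss, with or without an $\ell_1$ penalty, whenever $S$ is nonempty and bounded.

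The batches are independent, identically distributed, and nonempty. Their law is invariant under permutations of $\{1,\dots,n\}$ and is not concentrated on the full batch. A \emph{run} is a solution of \eqref{eq:recursion} with deterministic $w_0$ and stepsizes, in which $d_k$ is any admissible function of $B_0,\dots,B_k$. Put
\[
 \cF_k:=\sigma(B_0,\dots,B_{k-1}),\qquad \tau_k:=\sum_{j<k}\alpha_j^2,\qquad X_t:=w_k\quad(\tau_k\le t<\tau_{k+1}).
\]
The stepsizes are \emph{$\Lambda$-regular} if they are positive and nonincreasing, $\tau_k\to\infty$, and
\[
 \alpha_k\le\Lambda\alpha_l\qquad\text{whenever }0\le\tau_l-\tau_k\le1 .
\]
They are \emph{regular} if this holds for some $\Lambda$. Constant steps, the steps $\alpha_0(k+1)^{-\gamma}$ with $0<\gamma\le1/2$, and the block steps of \cite{Kong} are regular.

After a translation and the subtraction of a constant, $0$ lies in the relative interior of $S$ and $J(0)=0$. Convex functions whose sum is constant on $S$ are affine on $S$. Hence $\partial h_i(0)\subseteq\partial h_i(w)$ for all $w\in S$, and each $h_i$ is differentiable at $0$. Choose $\xi_i\in\partial f_i(0)$ with $\sum_i\xi_i=0$. After changing $h_i$ and $p_i$ by affine functions, we have
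\begin{equation}\label{eq:normal}
 f_i(w)=f_i(0)+\ip{\xi_i}{w}+h_i(w)+p_i(w),\qquad h_i,p_i\ge0,\qquad h_i(w)=o(|w|)\ \text{ at }0,
\end{equation}
and $h_i$ and $p_i$ vanish on $S$. Their averages $h$ and $p$ satisfy $J=h+p$. Define
\[
 P:=\{p=0\},\qquad E:=\operatorname{span}S,\qquad M:=\operatorname{span}P,\qquad N:=M\cap E^\perp .
\]
Let $\Sigma_E$ and $\Sigma_N$ be the covariances of $\xi_{B_0}^E$ and $\xi_{B_0}^N$. Let $\cN_S$ be the normal cone of $S$ within $E$.

Suppose that $A$ is a maximal monotone operator on $E$ whose domain has closure $S$. C\'epa \cite{Cepa} proves the following. For each $u\in S$ and each continuous path $\beta$ in $E$ with $\beta_0=0$, there is exactly one continuous path $K$ of locally bounded variation with $K_0=0$ such that
\begin{equation}\label{eq:limit}
 U_t:=u+\beta_t-K_t\in S,\qquad \ip{U_t-a}{dK_t-b\,dt}\ge0\quad\text{whenever }b\in A(a).
\end{equation}
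The solution depends continuously on $\beta$, and the distance between two solutions with the same $\beta$ is nonincreasing. We write $U^u$ for the solution when $\beta$ is a Brownian motion with covariance $\Sigma_E$. Informally, $dU\in-A(U)\,dt+d\beta$.

\begin{theorem}[Diffusion limit]\label{thm:main}
Assume \textup{(A1)--(A3)}. There is an operator $A$ as above, depending only on the summands and the batch law, with the following property. For every $\Lambda$ and every sequence of runs with $\Lambda$-regular steps such that $\alpha_0\to0$ and $w_0\to u\in S$, the processes $X$ converge in law to $U^u$ in the Skorokhod space on $[0,\infty)$. If all summands are piecewise affine, one can take $A=\cN_S$, so the limit is a normally reflected Brownian motion.
\end{theorem}

The statements about the iterates themselves use one more condition.
\begin{itemize}
\item[(U)] Some linear combination of $f_1,\dots,f_n$ has a unique maximizer on $S$.
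\end{itemize}
Since $\ff$ is affine on $S$, this holds whenever $\ff$ is injective on $S$.

\begin{theorem}[Limit law]\label{thm:law}
Assume \textup{(A1)--(A3)}. There is a probability measure $\pi$ on $S$ such that every run with regular steps satisfying \eqref{eq:step} has the following properties.
\begin{itemize}
\item[(i)] The vectors $\ff(w_k)$ converge in law to the image of $\pi$ under $\ff$, whose support is $\ff(S)$. Almost surely, $\Acc(\{\ff(w_k)\})=\ff(S)$.
\item[(ii)] Under \textup{(U)}, the iterates $w_k$ converge in law to $\pi$.
\item[(iii)] Let $\alpha_k=\alpha_0(k+1)^{-\gamma}$ and $\bar w_k:=k^{-1}\sum_{j<k}w_j$. If $0<\gamma<1/2$ and \textup{(U)} holds, then $\bar w_k$ converges almost surely to the mean of $\pi$. If $\gamma=1/2$ and $\ff$ is not constant on $S$, then $\bar w_k$ almost surely has no limit.
\end{itemize}
\end{theorem}

\begin{theorem}[Necessity of the assumptions]\label{thm:sharp}\leavevmode
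\begin{itemize}
\item[(i)] There are four Lipschitz summands on $\R^2$ satisfying \textup{(A1)}, \textup{(A2)}, and \textup{(U)} such that, for every run with regular steps satisfying \eqref{eq:step}, neither $w_k$ nor $\ff(w_k)$ converges in law.
\item[(ii)] There are four semialgebraic summands on $\R^3$ satisfying \textup{(A1)} and \textup{(U)}, and two sequences of constant-step runs with $\alpha_0\to0$ and $w_0\to0\in S$, whose processes $X$ have different limit laws.
\end{itemize}
\end{theorem}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We first rescale the objective across $S$ and use the result to define a monotone operator $A_0$. We then show that every limit point of the runs has its drift in $A_0$. Put $m:=\dim N$ and $\kappa:=\frac12\tr\Sigma_N$. If $m=0$, the variable $z$ below is absent.

The next lemma is the only place where definability is used.

\begin{lemma}[Rescaled objective]\label{lem:rescale}
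There are invertible linear maps $R_\eps=Q_\eps\operatorname{diag}(r_1,\dots,r_m):\R^m\to N$, with $r_j=r_j(\eps)>0$, and a closed convex function $V:E\times\R^m\to[0,\infty]$ such that the following hold as $\eps\downarrow0$.
\begin{itemize}
\item[(a)] The maps $Q_\eps$ are isometries and converge. Each ratio $r_{j+1}/r_j$ equals $1$ or tends to $0$. Moreover, $r_1\to0$ and $\eps/r_m\to0$.
\item[(b)] The function $V$ vanishes on $S\times\{0\}$, is infinite outside $S\times\R^m$, and satisfies $|z|\le C(1+V(u,z))$. The interior $\Omega$ of its domain is nonempty.
\item[(c)] Uniformly for $(u,z)$ in a compact subset of $\Omega$, we have $u+R_\eps z\in P$ for small $\eps$, and $h(u+R_\eps z)/\eps\to V(u,z)$.
\item[(d)] If $J(w)=O(\eps)$ along a sequence of pairs $(w,\eps)$, then $(w^E,R_\eps^{-1}w^N)$ is bounded. If it tends to $(u,z)$, then $V(u,z)\le\liminf h(w)/\eps$.
\end{itemize}
\end{lemma}

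\begin{proof}
The compact convex sets $S_\eps:=\{w\in P:h(w)\le\eps\}$ decrease to $S$. Fix a ball $O$ of $M$ contained in $P$. By \eqref{eq:normal}, for every $L$ we have $L\eps O\subseteq S_\eps$ when $\eps$ is small. In particular, the projection $S_\eps^N$ is a convex body in $N$ containing $0$.

By John's ellipsoid theorem and definable choice, there is a definable family $R_\eps$ of the stated form, with $r_1\ge\dots\ge r_m$, such that the sets $R_\eps^{-1}S_\eps^N$ are uniformly bounded and contain balls of a fixed radius. A bounded definable function of $\eps$ has a limit at $0$. Thus $Q_\eps$ and the ratios converge, and changing the $r_j$ by bounded factors makes each ratio with a positive limit equal to $1$. Since $S_\eps\downarrow S$, we have $r_1\to0$. The inclusion $L\eps O\subseteq S_\eps$ gives $\limsup\eps/r_m\le C/L$. This proves (a).

Let $V_\eps(u,z):=h(u+R_\eps z)/\eps$ if $u+R_\eps z\in P$, and $V_\eps(u,z):=\infty$ otherwise. The distance from a fixed point to the epigraph of $V_\eps$ is bounded and definable in $\eps$, so it converges. Hence $V_\eps$ epi-converges to a closed convex function $V\ge0$, which vanishes on $S\times\{0\}$ and is infinite outside $S\times\R^m$. The sets $\{V_\eps\le1\}$ are uniformly bounded and $V_\eps(0,0)=0$. Convexity therefore gives $|u|+|z|\le C(1+V_\eps(u,z))$, and the same bound for $V$. By compactness, the projection of $\{V\le1\}$ onto $\R^m$ contains a ball. Since $\{V\le1\}$ is convex and contains $S\times\{0\}$, it has nonempty interior. This proves (b). Epi-convergent convex functions converge uniformly on compact subsets of the interior of the limit domain \cite[Theorem~7.17]{RW}, which gives (c).

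For (d), we use Hoffman's bound \cite{Hoffman}
\begin{equation}\label{eq:hoffman}
 \dist(w,P)\le Cp(w)\le CJ(w).
\end{equation}
The point $w':=\proj_Pw$ satisfies $|w'-w|=O(\eps)$. By (a), the rescaled coordinates of $w$ and $w'$ differ by $o(1)$. For fixed $\theta\in(0,1)$, we have $(1-\theta)w'\in P$ and
\[
 h\big((1-\theta)w'\big)\le(1-\theta)h(w)+\theta h\big(\tfrac{1-\theta}{\theta}(w'-w)\big)\le h(w)+o(\eps).
\]
The lower bound on $V_\eps$ now gives boundedness, and epi-convergence gives $V((1-\theta)(u,z))\le\liminf h(w)/\eps$. Let $\theta\downarrow0$.
\end{proof}

A \emph{test} consists of a point $u'\in E$, a compact convex set $Z$ with $\{u'\}\times Z\subset\Omega$, and smooth convex functions $\Psi_\eps:N\to\R$ such that the maps
\[
 a_\eps(z):=R_\eps^{-1}\nabla\Psi_\eps(R_\eps z)
\]
take values in $Z$ and have first and second derivatives bounded uniformly in $z$ and $\eps$.

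Put $H_\eps(z):=\nabla^2\Psi_\eps(R_\eps z)$. In the orthonormal basis given by $Q_\eps$, its $(i,j)$ entry is $(r_i/r_j)\,\partial_ja_{\eps,i}(z)$. Since $H_\eps$ is symmetric, it is determined by the entries with $r_i\le r_j$. Hence $H_\eps$ is bounded and Lipschitz uniformly in $\eps$, and $H_\eps(z)$ converges whenever $Da_\eps(z)$ does. Define
\begin{equation}\label{eq:F}
 F_\eps(z):=V(u',a_\eps(z))+\kappa-\tfrac12\tr\big(\Sigma_NH_\eps(z)\big),\qquad F:=\limsup_{\eps\downarrow0}F_\eps .
\end{equation}
The $F_\eps$ are uniformly bounded and uniformly Lipschitz. Therefore $F$ is bounded and Lipschitz, and $(F_\eps-F)_+\to0$ locally uniformly.

For $u,b\in E$, we write $b\in A_0(u)$ if some probability measure $\mu$ on $\R^m$ satisfies
\begin{equation}\label{eq:VI}
 \int V(u,z)\,\mu(dz)+\ip{b}{u'-u}\le\int F\,d\mu\qquad\text{for every test.}
\end{equation}
Each $(u',z')\in\Omega$ gives a test with $a_\eps\equiv z'$ and $F\equiv V(u',z')+\kappa$. Thus the first integral in \eqref{eq:VI} is finite and $u\in S$. Letting $(u',z')$ tend to $(a,0)$ along a segment, we obtain
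\begin{equation}\label{eq:kappa}
 \ip{b}{a-u}\le\kappa\qquad\text{for all }b\in A_0(u)\text{ and }a\in S.
\end{equation}

We will build tests from optimal transport maps. The next lemma shows that these maps converge as $\eps\downarrow0$.

\begin{lemma}[Anisotropic transport]\label{lem:transport}
Let $\nu$ and $\nu'$ be compactly supported, absolutely continuous probability measures on $\R^m$. The optimal maps from $\nu$ to $\nu'$ for the costs $|R_\eps(z-z')|^2$ converge in $L^1(\nu)$ as $\eps\downarrow0$.
\end{lemma}

\begin{proof}
We use two facts. First, by Brenier's theorem \cite{Brenier}, two compactly supported absolutely continuous probability measures have a unique optimal coupling for the quadratic cost, and under it each variable is a function of the other. Second, if couplings with fixed marginals converge weakly, then the integrals of $g(\phi(z),\phi'(z'))$ converge accordingly for all Borel maps $\phi,\phi'$ into compact metric spaces and all continuous $g$. This follows by applying Lusin's theorem to the two marginals.

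Grouping equal $r_j$, write the cost as $\sum_{l=1}^q\lambda_l|z^l-z'^l|^2$, where $\lambda_{l+1}/\lambda_l\to0$. We prove by induction on $q$ that all families $\varrho_\eps$ of couplings that are optimal up to $o(\lambda_q)$ have the same weak limit, under which $z$ and $z'$ are Borel functions of each other. The second fact then gives convergence of the maps in $L^1(\nu)$.

Write $z=(\bar z,z^q)$, where $\bar z$ is absent if $q=1$. The conditional laws $\nu_{\bar z}$ and $\nu'_{\bar z'}$ of the last block are almost everywhere absolutely continuous. Any coupling of $\bar z$ and $\bar z'$ extends to a coupling of $\nu$ and $\nu'$ by coupling these conditional laws optimally. Hence the law $\bar\varrho_\eps$ of $(\bar z,\bar z')$ under $\varrho_\eps$ is optimal up to $O(\lambda_q)=o(\lambda_{q-1})$. By induction, it tends to a fixed $\bar\varrho$. Comparing $\varrho_\eps$ with the extension of $\bar\varrho_\eps$ gives
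\[
 \int|z^q-z'^q|^2\,d\varrho_\eps\le\int W_2^2(\nu_{\bar z},\nu'_{\bar z'})\,d\bar\varrho_\eps+o(1),
\]
where $W_2$ is the Wasserstein distance. By the second fact, the inequality passes to any limit point $\varrho$. Under $\varrho$, the variables $\bar z$ and $\bar z'$ determine each other, so the conditional law of $(z^q,z'^q)$ given both is a coupling of $\nu_{\bar z}$ and $\nu'_{\bar z'}$. The inequality forces it to be optimal almost everywhere. The first fact then determines $\varrho$ and closes the induction.
\end{proof}

\begin{lemma}[Monotonicity]\label{lem:monotone}
If $b_1\in A_0(u_1)$ and $b_2\in A_0(u_2)$, then $\ip{b_1-b_2}{u_1-u_2}\ge0$.
\end{lemma}

\begin{proof}
For $i=1,2$, let $\mu_i$ satisfy \eqref{eq:VI}, and put $I_i:=\int V(u_i,z)\,\mu_i(dz)$ and $i':=3-i$.

We first truncate and smooth the measures. Choose $u_*$ and a closed ball $O\subset\R^m$ with $\{u_*\}\times O\subset\Omega$, and let $V_*$ be the maximum of $V$ on this set. Let $\Xi$ be a random vector with a smooth density that is positive exactly on the concentric open ball $O'$ of half the radius. Fix $\theta\in(0,1)$ and a large $L$. Let $\mu_i^L$ be $\mu_i$ conditioned on the compact convex set $D_i:=\{V(u_i,\cdot)\le L\}$, and put
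\[
 \tilde u_i:=(1-\theta)u_i+\theta u_*,\qquad Z_i:=(1-\theta)D_i+\theta O .
\]
Then $\{\tilde u_i\}\times Z_i\subset\Omega$, and $V\le L+V_*$ there. Let $\nu_i$ be the law of $(1-\theta)z+\theta\Xi$, where $z\sim\mu_i^L$ is independent of $\Xi$. It is absolutely continuous and is supported in the interior of $Z_i$.

Next we construct two tests. For each $\eps$, let $(Y_1,Y_2)$ be the optimal coupling, for the Euclidean quadratic cost, of the images of $\nu_1$ and $\nu_2$ under $R_\eps$. Kantorovich duality on $R_\eps Z_1\times R_\eps Z_2$ gives convex functions $\psi_1,\psi_2$ on $N$ with
\begin{equation}\label{eq:duality}
 \psi_i(y)=\max_{y'\in R_\eps Z_{i'}}\{\ip{y}{y'}-\psi_{i'}(y')\},\qquad \psi_1(Y_1)+\psi_2(Y_2)=\ip{Y_1}{Y_2}\quad\text{a.s.}
\end{equation}
The map $t_{i,\eps}(z):=R_\eps^{-1}\nabla\psi_i(R_\eps z)$ is defined almost everywhere and takes values in $Z_{i'}$. It is the optimal map from $\nu_i$ to $\nu_{i'}$ in Lemma~\ref{lem:transport}. Set
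\[
 \Psi_{i,\eps}(y):=\frac{\E\,\psi_i((1-\theta)y+\theta R_\eps\Xi)}{1-\theta},\qquad\text{so that}\qquad a_{i,\eps}(z)=\E\,t_{i,\eps}((1-\theta)z+\theta\Xi).
\]
The last expression averages a $Z_{i'}$-valued map against a fixed smooth kernel. Hence $(\tilde u_{i'},Z_{i'},\Psi_{i,\eps})$ is a test. Denote its associated functions by $H_{i,\eps}$, $F_{i,\eps}$, and $F_i$.

By Jensen's inequality and convexity,
\[
 \int V(\tilde u_{i'},a_{i,\eps})\,d\mu_i^L\le\int V(\tilde u_{i'},z)\,\nu_{i'}(dz)\le I_{i'}+\theta V_* .
\]
By \eqref{eq:duality}, the function
\[
 e\longmapsto\E\big[\psi_1(Y_1+e)+\psi_2(Y_2+e)-\ip{Y_1+e}{Y_2+e}\big]
\]
is nonnegative near $0\in N$ and vanishes at $0$. Also,
\[
 \E\,\psi_i(Y_i+e)=(1-\theta)\int\Psi_{i,\eps}\Big(R_\eps z+\frac e{1-\theta}\Big)\,\mu_i^L(dz).
\]
The second-order condition at $e=0$ therefore reads $\sum_i\int H_{i,\eps}\,d\mu_i^L\succeq2(1-\theta)\,\mathrm{Id}$. Inserting the two estimates in \eqref{eq:F} gives
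\begin{equation}\label{eq:sumF}
 \sum_i\int F_{i,\eps}\,d\mu_i^L\le I_1+I_2+2\theta(V_*+\kappa).
\end{equation}

We now let $\eps\downarrow0$. If $z$ is in the support of $\mu_i^L$, then $\nu_i$ has positive density on $(1-\theta)z+\theta O'$. By Lemma~\ref{lem:transport}, the bounded maps $t_{i,\eps}$ converge in Lebesgue measure on this ball. Hence $a_{i,\eps}(z)$ and $Da_{i,\eps}(z)$ converge, and the upper limit defining $F_i(z)$ is a limit. By bounded convergence, \eqref{eq:sumF} holds with $F_i$ in place of $F_{i,\eps}$.

Finally, put $\eta_L:=\max_i\mu_i(\R^m\setminus D_i)$. Then $\mu_i\ge(1-\eta_L)\mu_i^L$. Moreover, $F_i\le L+V_*+\kappa$ everywhere, because $H_{i,\eps}\succeq0$. Adding the two instances of \eqref{eq:VI} and cancelling $I_1+I_2$, we find
\[
 \ip{b_1}{\tilde u_2-u_1}+\ip{b_2}{\tilde u_1-u_2}\le2\theta(V_*+\kappa)+2\eta_L(L+V_*+\kappa).
\]
Since $I_1,I_2<\infty$, we have $L\eta_L\to0$. Let $L\to\infty$ and then $\theta\downarrow0$.
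\end{proof}

We turn to the iterates. Put $g_B:=h_B+p_B$ and $\delta_k:=\dist(w_k,S)$. By \eqref{eq:normal},
\[
 d_k=\zeta_k+v_k,\qquad \zeta_k:=\xi_{B_k},\qquad v_k\in\partial g_{B_k}(w_k).
\]
The $\zeta_k$ are independent, bounded, and centered, and $\E[v_k\mid\cF_k]\in\partial J(w_k)$.

\begin{lemma}[Confinement]\label{lem:confine}
For each $\eta>0$ there are $c,\bar\alpha>0$ such that every run with nonincreasing steps, $\alpha_0\le\bar\alpha$, and $\delta_0\le2\eta$ satisfies
\[
 \Pp\Big(\max_{k\le l}\delta_k\ge3\eta\Big)\le\sum_{k<l}e^{-c/\alpha_k}\qquad\text{for all }l.
\]
For every run with regular steps satisfying \eqref{eq:step}, we have $\delta_k\to0$ almost surely.
\end{lemma}

\begin{proof}
Let $a:=\proj_Sw_k$. For every vector $e$,
\[
 \ip{v_k}{w_k-a}\ge g_{B_k}(w_k)+\ip{v_k}{e}-g_{B_k}(a+e).
\]
Taking for $e$ a small multiple of $v_k$ and using (A1) gives $|v_k|^2\le C(1+\ip{v_k}{w_k-a})$. Taking $e=0$ gives $\ip{v_k}{w_k-a}\ge g_{B_k}(w_k)$. Hence, for small $\alpha_k$,
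\[
 \delta_{k+1}^2\le\delta_k^2-2\alpha_k\ip{\zeta_k}{w_k-a}-\alpha_kg_{B_k}(w_k)+C\alpha_k^2 .
\]
Suppose that $\delta_k\ge\eta$. Convexity and compactness give $J(w_k)\ge c_\eta\delta_k$ with $c_\eta>0$. Taking square roots above yields $\delta_{k+1}\le\delta_k+\alpha_k\chi_k$, where
\[
 \chi_k:=-\frac{\ip{\zeta_k}{w_k-a}}{\delta_k}-\frac12\min\Big\{\frac{g_{B_k}(w_k)}{\delta_k},c_\eta\Big\}+\frac{C\alpha_k}{\eta}.
\]
These variables are uniformly bounded. At least one batch of positive probability has $g_B(w_k)\ge J(w_k)$, so $\E[\chi_k\mid\cF_k]\le-c$ when the steps are small. Consequently, $\E[e^{s\chi_k}\mid\cF_k]\le1$ for all $s$ in some fixed interval $[0,s_0]$.

It follows that $(e^{s_0\delta_j/\alpha_k})_{j\ge k}$, stopped when $\delta_j<\eta$, is a supermartingale. Let $\mathcal A_k$ be the event that $\delta_k\le2\eta$ and that $(\delta_j)_{j\ge k}$ reaches $3\eta$ before falling below $\eta$. The maximal inequality gives $\Pp(\mathcal A_k)\le e^{-s_0\eta/\alpha_k}$. A small step from $\{\delta<\eta\}$ ends in $\{\delta\le2\eta\}$, so a union bound proves the first claim.

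For the second claim, the negative drift and $\sum_k\alpha_k=\infty$ imply that $\delta_k<\eta$ infinitely often, almost surely. By \eqref{eq:step} and the Borel--Cantelli lemma, only finitely many $\mathcal A_k$ occur. Thus $\limsup\delta_k\le3\eta$.
\end{proof}

For the rest of this section, fix $T>0$ and a sequence of runs as in Theorem~\ref{thm:main}. We suppress the index of the run, and limits are taken along this sequence. Since $\sum_{\tau_k\le T}e^{-c/\alpha_k}\to0$, Lemma~\ref{lem:confine} gives numbers $\eta\to0$ with $\eta\ge\delta_0+\alpha_0$ and $\Pp(\max_{\tau_k\le T}\delta_k>\eta)\to0$. We may therefore freeze each run at the first index $k_*$ with $\tau_{k_*}>T$ or $\delta_{k_*}>\eta$. All sums below are restricted to $k<k_*$. For these indices, $w_k$ and $v_k$ are bounded and $\delta_{k+1}\le C\eta$. Regularity gives $\alpha_k\ge c\alpha_0$, and so $\sum\alpha_k\le C/\alpha_0$.

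Write $v_k=v_k'+v_k''$, with $v_k'\in\partial h_{B_k}(w_k)$ and $v_k''\in\partial p_{B_k}(w_k)$. The vector $v_k''$ is a convex combination of the gradients of the affine pieces $\ell$ of $p_{B_k}$ that are active at $w_k$. Each such piece satisfies
\begin{equation}\label{eq:pieces}
 \ell(w_k)\ge0,\qquad \ell\le0\ \text{ on }P.
\end{equation}
Let $\omega_k$ be $|v_k'|$ plus the total weight of the pieces that are not constant on $M$. Then $|v_k^M|\le C\omega_k$ and $\omega_k\le C$.

\begin{lemma}[Averaged estimates]\label{lem:estimates}
We have
\[
 \E\sum\alpha_k\big(J(w_k)+|v_k^E|\big)\le C,\qquad \E\sum\alpha_k^2\omega_k\to0,\qquad \E\sum\alpha_k\omega_kJ(w_k)\to0 .
\]
\end{lemma}

\begin{proof}
Expanding $|w_{k+1}-a|^2$ and summing gives
\begin{equation}\label{eq:energy}
 \E\sum\alpha_k\ip{v_k}{w_k-a}\le C
\end{equation}
uniformly for $a$ in a bounded set. Since $g_{B_k}$ vanishes on $S$, which contains a neighborhood of $0$ in $E$, we have $\ip{v_k}{w_k}\ge g_{B_k}(w_k)+c|v_k^E|$. Taking $a=0$ proves the first estimate.

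Next fix $a_*$ in the relative interior of $P$ and a large $L$, and put $s:=L\alpha_0$. A piece that is not constant on $M$ has $\ell(a_*)\le-c$, and hence $\ell(sa_*)\le-cs$ once $s\le1$. Also,
\[
 \ip{v_k'}{w_k-sa_*}\ge s|v_k'|-\max_{|e|\le1}h_{B_k}(sa_*+se)=s|v_k'|-o(s).
\]
With \eqref{eq:pieces}, this gives $\ip{v_k}{w_k-sa_*}\ge cs\omega_k-o(s)$. Now \eqref{eq:energy} yields $\limsup\E\sum\alpha_k^2\omega_k\le C/L$, and the second estimate follows.

For the third, let $G:=\frac12\dist(\cdot,\{J\le L\alpha_0\})^2$, which has a $1$-Lipschitz gradient. One step changes $J$ by at most $C\alpha_0$. For large $L$, the function $G$ therefore vanishes at both $w_k$ and $w_{k+1}$ unless $J(w_k)>L\alpha_0/2$. The subgradient inequality gives
\[
 \E[G(w_{k+1})\mid\cF_k]\le G(w_k)-\alpha_k(J(w_k)-L\alpha_0)_++C\alpha_k^2\mathbf 1_{\{J(w_k)>L\alpha_0/2\}} .
\]
The last term is at most $C\alpha_kJ(w_k)/L$. By the first estimate,
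\[
 \E\sum\alpha_k(J(w_k)-L\alpha_0)_+\le\delta_0^2+C/L .
\]
Since $\omega_kJ(w_k)\le CL\alpha_k\omega_k+C(J(w_k)-L\alpha_0)_+$, the upper limit in the third estimate is at most $C/L$ for every large $L$.
\end{proof}

\begin{lemma}[Limit points]\label{lem:limit}
Every subsequence of the runs has a further subsequence along which $X$ converges in law on $[0,T]$ to a continuous $S$-valued process $U=u+\beta-K$. Here $\beta$ is a Brownian motion with covariance $\Sigma_E$, and $K$ has bounded variation with $K_0=0$. Almost surely, the Lebesgue decomposition $dK_t=b_t\,dt+n_t\,d\lambda(t)$, with $\lambda$ positive and singular, satisfies
\begin{equation}\label{eq:decomp}
 b_t\in A_0(U_t)\ \text{ for a.e. }t,\qquad n_t\in\cN_S(U_t)\ \text{ for $\lambda$-a.e. }t .
\end{equation}
\end{lemma}

\begin{proof}
We begin with compactness. Write $X^E=w_0^E+\tilde\beta-\tilde K$, where $\tilde\beta$ and $\tilde K$ have increments $-\alpha_k\zeta_k^E$ and $\alpha_kv_k^E$. The invariance principle gives $\tilde\beta\to\beta$ in law. For stopping indices $k\le l\le k_*$ with $\tau_l-\tau_k\le s$, expanding the square gives
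\[
 \E|w_l-\proj_Sw_k|^2\le C\eta^2+Cs .
\]
Thus $X$ is tight by Aldous's criterion \cite{Aldous}. Its jumps are $O(\alpha_0)$, so its limit points are continuous, and they lie in $S$. The total variation of $\tilde K$ is tight by Lemma~\ref{lem:estimates}.

Let $\eps_k$ be $\alpha_k$ rounded up to the nearest number $\alpha_0e^{-j\sqrt\eta}$ with $j\in\{0,1,\dots\}$. Then $\eps_k/\alpha_k\to1$ uniformly, and $\eps_k$ changes value $O(\eta^{-1/2})$ times. Put $u_k:=w_k^E$, $y_k:=w_k^N$, and $z_k:=R_{\eps_k}^{-1}y_k$. Let $\Gamma$ be the random measure that gives mass $\alpha_k^2$ to the point
\[
 \big(\tau_k,\ u_k,\ z_k,\ h(w_k)/\eps_k,\ p(w_k)/\eps_k\big)\qquad(k<k_*).
\]
The indices with $J(w_k)>L\eps_k$ have expected mass at most $C/L$. By Lemma~\ref{lem:rescale}(d), the remaining points lie in a bounded set. Hence $\Gamma$ is tight.

After passing to a subsequence and a Skorokhod representation, we may assume that, almost surely, $(X,\tilde\beta,\tilde K)\to(U,\beta,K)$ uniformly, the variations of $\tilde K$ are bounded, and $\Gamma$ converges weakly. The limit measure has Lebesgue time marginal, and its second coordinate is $U_t$. Every point of its support is a limit of atoms of $\Gamma$. By Lemma~\ref{lem:rescale}(d), its fourth coordinate is therefore at least $V(U_t,z)$. Let $\mu_t$ be the conditional law of $z$ given $t$.

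Now fix a test, normalized by $\Psi_\eps(0)=0$, and put
\[
 \Phi_k(y):=\tfrac12|y|^2-\Psi_{\eps_k}(y),\qquad \hat w_k:=u'+\nabla\Psi_{\eps_k}(y_k).
\]
By Lemma~\ref{lem:rescale}(c), we have $\hat w_k\in P$ and $h(\hat w_k)=\alpha_k[V(u',a_{\eps_k}(z_k))+o(1)]$. Every vector $v$ satisfies $\ip{v^M}{\hat w_k-w_k}=\ip{v}{\hat w_k-w_k}+\ip{v}{w_k-w_k^M}$. We apply this to $v_k'$ and to the gradients of the active pieces that are not constant on $M$. The other pieces do not contribute to $v_k^M$. The subgradient inequality, \eqref{eq:pieces}, and \eqref{eq:hoffman} give
\begin{equation}\label{eq:onestep}
 \ip{v_k^E}{u'-u_k}-\ip{v_k^N}{\nabla\Phi_k(y_k)}\le h_{B_k}(\hat w_k)-h_{B_k}(w_k)+C\omega_kJ(w_k).
\end{equation}
The Hessian of $\Phi_k$ is bounded and has Lipschitz constant $C/r_m(\eps_k)=o(1/\alpha_k)$. Taylor's formula therefore yields
\begin{equation}\label{eq:taylor}
\begin{aligned}
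 -\alpha_k\ip{v_k^N}{\nabla\Phi_k(y_k)}={}&\Phi_k(y_{k+1})-\Phi_k(y_k)+\alpha_k\ip{\zeta_k^N}{\nabla\Phi_k(y_k)}\\
 &-\tfrac12\alpha_k^2\ip{\zeta_k^N}{(\mathrm{Id}-H_{\eps_k}(z_k))\zeta_k^N}+\alpha_k^2\big(O(\omega_k)+o(1)\big).
\end{aligned}
\end{equation}

Multiply \eqref{eq:onestep} by $\alpha_k$, insert \eqref{eq:taylor}, and sum over $s\le\tau_k<t$. The differences of $\Phi_k$ telescope while $\eps_k$ is constant. Each boundary term is $O(\eta)$, so their total is $O(\sqrt\eta)$. The terms containing $\omega_k$ vanish in the limit by Lemma~\ref{lem:estimates}. The quantities $\nabla\Phi_k(y_k)$, $h_{B_k}(w_k)$, and $h_{B_k}(\hat w_k)$ are uniformly $o(1)$. Hence replacing the terms that contain $\zeta_k$ or $h_{B_k}$ by their conditional means produces martingales with increments $o(\alpha_k)$, which vanish by Doob's inequality. We obtain
\[
 \sum_{s\le\tau_k<t}\Big[\alpha_k^2\,\frac{h(w_k)}{\eps_k}+\ip{u'-u_k}{\alpha_kv_k^E}\Big]\le\sum_{s\le\tau_k<t}\alpha_k^2F_{\eps_k}(z_k)+o(1),
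\]
where the error tends to zero in probability, uniformly in $s<t$.

We pass to the limit using lower semicontinuity in the first term, bounded variation in the second, and $(F_\eps-F)_+\to0$ in the third. Almost surely, as measures on $[0,T]$,
\begin{equation}\label{eq:limitVI}
 \Big(\int V(U_t,z)\,\mu_t(dz)\Big)dt+\ip{u'-U_t}{dK_t}\le\Big(\int F\,d\mu_t\Big)dt .
\end{equation}
For each integer $L$, the pairs $(u',F)$ that arise from tests and satisfy $\sup|F|\le L$ have a countable subset that is dense for locally uniform convergence. Apply \eqref{eq:limitVI} to all these countably many pairs. The absolutely continuous parts show that, for almost every $t$, the triple $(U_t,b_t,\mu_t)$ satisfies \eqref{eq:VI} for these pairs, and hence for every test. The singular parts give $\ip{u'-U_t}{n_t}\le0$ for $u'$ in a dense subset of $S$. This proves \eqref{eq:decomp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
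Lemma~\ref{lem:limit} applies to constant-step runs started at any point of $S$, so the domain of $A_0$ is dense in $S$. By Lemma~\ref{lem:monotone}, the operator $A_0$ has a maximal monotone extension $A_1$. The domain of $A_1$ contains the interior of its closure \cite[Theorem~12.41]{RW}, and hence the interior of $S$ in $E$. By the sum rule \cite[Corollary~12.44]{RW}, the operator $A:=A_1+\cN_S$ is maximal monotone. It extends $A_0$, and its domain has closure $S$.

If $b\in A(a)$, then \eqref{eq:decomp} gives $\ip{U_t-a}{b_t-b}\ge0$ and $\ip{U_t-a}{n_t}\ge0$. Every limit point in Lemma~\ref{lem:limit} therefore solves \eqref{eq:limit} and has the law of $U^u$. Since $T$ is arbitrary, the whole sequence converges.

If the summands are piecewise affine, take $h_i=0$. Then $P=S$ and $\kappa=0$. By \eqref{eq:kappa}, we have $A_0\subseteq\cN_S$, and we may choose $A_1=\cN_S$.
\end{proof}

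\section{Proof of Theorem~\ref{thm:law}}\label{sec:law}

This section studies the limit diffusion over long times and transfers the result to a single run.

Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{\xi_1^E,\dots,\xi_n^E\}$. By the assumptions on the batches, the range of $\Sigma_E$ contains all differences $\xi_i^E-\xi_j^E$. Since $\sum_i\xi_i=0$, it equals the range of $\Pi$. On $S$, the vector $\ff(u)$ is an injective affine function of $\Pi u$.

The solutions $U^u$ form a Feller process on the compact set $S$. Let $\pi$ be an invariant probability measure. By \eqref{eq:kappa} and \eqref{eq:decomp}, almost surely,
\begin{equation}\label{eq:push}
 \ip{a_t-U^u_t}{dK_t}\le\kappa\,dt\qquad\text{for every continuous path $a$ in $S$.}
\end{equation}

\begin{lemma}[Synchronization and recurrence]\label{lem:sync}
Drive all solutions by the same $\beta$.
\begin{itemize}
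\item[(a)] As $t\to\infty$, we have $\sup_{u,u'\in S}\E|\Pi(U^u_t-U^{u'}_t)|\to0$. Under \textup{(U)}, this holds without $\Pi$.
\item[(b)] For all $a\in S$ and $T,\eta>0$, we have $\inf_{u\in S}\Pp\big(\int_0^T|\Pi(U^u_t-a)|^2dt<\eta\big)>0$.
\end{itemize}
\end{lemma}

\begin{proof}
For $e$ in the range of $\Pi$, let $\varphi_t$ and $\varphi'_t$ solve $\dot\varphi\in e-\cN_S(\varphi)$ from $u$ and $u'$. This is the subgradient flow of $-\ip e\cdot$ on $S$. By \cite{Brezis}, the vector $n_t:=e-\dot\varphi_t$ is the projection of $e$ onto $\cN_S(\varphi_t)$ for almost every $t$, and $\ip{e}{\varphi_t}\to\max_S\ip e\cdot$. Define $n_t'$ likewise.

We claim that if $\Pi(u-u')\ne0$, or if (U) holds and $u\ne u'$, then for some $e$ and $t_0$,
\begin{equation}\label{eq:contract}
 |\varphi_{t_0}-\varphi'_{t_0}|<|u-u'| .
\end{equation}
Under (U), choose $e$ so that $\ip e\cdot$ has a unique maximizer on $S$. Both paths then converge to that point. In the other case, take $e:=\Pi(u-u')$ and suppose that the distance stays constant. The nonnegative numbers $\ip{n_t}{\varphi_t-\varphi_t'}$ and $\ip{n_t'}{\varphi_t'-\varphi_t}$ then both vanish. Hence $n_t$ and $n_t'$ lie in both normal cones, and the projection property gives $n_t=n_t'$. Thus $\varphi_t-\varphi_t'$ is constant, and $|e|^2=\lim\ip e{\varphi_t-\varphi_t'}=0$. This contradiction proves the claim.

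By the Cameron--Martin theorem, $\beta_t-Lte$ is a Brownian motion on $[0,1]$ under an equivalent probability $\tilde\Pp$. For $L\ge t_0$, It\^o's formula, \eqref{eq:push}, and $n_t\in\cN_S(\varphi_t)$ give
\[
 \tilde\E\,|U^u_{t_0/L}-\varphi_{t_0}|^2\le(\tr\Sigma_E+2\kappa)\,t_0/L,
\]
and similarly for $u'$. Taking $L$ large, we see from \eqref{eq:contract} that the distance between $U^u$ and $U^{u'}$ decreases by time $1$ with positive probability. So the continuous nonnegative function
\[
 D(u,u'):=|u-u'|-\E|U^u_1-U^{u'}_1|
\]
is positive in both cases of the claim. By compactness, for every $\eta>0$ there is $C_\eta$ with $|\Pi(u-u')|\le\eta+C_\eta D(u,u')$, and under (U) we may omit $\Pi$. The function $\Delta(t):=\E|U^u_t-U^{u'}_t|$ is nonincreasing, and the Markov property gives
\[
 \E D(U_t^u,U_t^{u'})=\Delta(t)-\Delta(t+1)\longrightarrow0 .
\]
This proves (a) for each pair. The convergence is uniform because $U_t^u$ is $1$-Lipschitz in $u$.

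For (b), use Girsanov's theorem to give $\beta$ the bounded drift $-L\Pi(U^u_t-a)$ on $[0,T]$ under a new probability $\tilde\Pp$. It\^o's formula and \eqref{eq:push} give
\[
 2L\,\tilde\E\int_0^T|\Pi(U^u_t-a)|^2dt\le(\operatorname{diam}S)^2+(\tr\Sigma_E+2\kappa)T .
\]
For a large $L$ independent of $u$, the event in (b) has $\tilde\Pp$-probability at least $1/2$. The second moment of $d\tilde\Pp/d\Pp$ is bounded uniformly in $u$, so the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Conditionally on $\cF_k$, the tail $(w_l)_{l\ge k}$ is again a run with $\Lambda$-regular steps. By Lemma~\ref{lem:confine}, almost surely, every subsequence of $\{w_k\}$ has a further subsequence that converges to a point of $S$. Theorem~\ref{thm:main} applies to the corresponding tails.

Let $G$ be a bounded Lipschitz function of $\ff(w)$ or, under (U), of $w$, with $\int G\,d\pi=0$. Fix $\eta>0$. By Lemma~\ref{lem:sync}(a) and invariance, there is $T$ such that $|\E G(U_t^u)|\le\eta$ for all $u\in S$ and $t\ge T/2$. Arguing along subsequences, we obtain, almost surely,
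\begin{equation}\label{eq:forget}
 \limsup_{k\to\infty}\ \max\big\{\,|\E[G(w_l)\mid\cF_k]|:\ T/2\le\tau_l-\tau_k\le3T\big\}\le\eta .
\end{equation}
Taking expectations gives $\limsup_l|\E G(w_l)|\le\eta$. This proves convergence in law in (i) and (ii). Lemma~\ref{lem:sync}(b), applied to the stationary process, shows that the image of $\pi$ under $\ff$ has support $\ff(S)$.

In the same way, Lemma~\ref{lem:sync}(b) shows that the events $\{\int_{\tau_k}^{\tau_k+T}|\Pi(X_t-a)|^2dt<\eta\}$ have conditional probabilities, given $\cF_k$, with a positive lower limit. Apply the conditional Borel--Cantelli lemma along disjoint time windows. For each $T>0$, almost surely,
\begin{equation}\label{eq:visit}
 \liminf_{k\to\infty}\int_{\tau_k}^{\tau_k+T}|\Pi(X_t-a)|^2dt=0
\end{equation}
for all $a$ in a countable dense subset of $S$. Together with $\delta_k\to0$, this gives $\Acc(\{\ff(w_k)\})=\ff(S)$.

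It remains to prove (iii). For $\gamma=1/2$, Jensen's inequality gives
\[
 |\Pi(2\bar w_{2k}-\bar w_k-a)|^2\le\frac1k\sum_{k\le j<2k}|\Pi(w_j-a)|^2\le\frac2{\alpha_0^2}\int_{\tau_k}^{\tau_k+\alpha_0^2}|\Pi(X_t-a)|^2dt .
\]
By \eqref{eq:visit}, a limit $\bar w$ of the averages would satisfy $\Pi\bar w=\Pi a$ for all $a\in S$. This is impossible unless $\ff$ is constant on $S$.

For $\gamma<1/2$, take $G,\eta,T$ as in \eqref{eq:forget}, and let $k_j$ be the first index with $\tau_{k_j}\ge jT$. Then $k_j\asymp j^{1/(1-2\gamma)}$ and $k_{j+1}-k_j=O(k_j/j)$. Put $Y_j:=\sum_{k_j\le l<k_{j+1}}G(w_l)$. The variables $Y_j-\E[Y_j\mid\cF_{k_{j-1}}]$ are $O(k_j/j)$ and form martingale differences along even $j$ and along odd $j$. By $L^2$ martingale convergence and Kronecker's lemma, their sum up to $j$ is $o(k_j)$ almost surely. With \eqref{eq:forget}, this yields
\[
 \limsup_{k\to\infty}\Big|\frac1k\sum_{l<k}G(w_l)\Big|\le\eta\qquad\text{almost surely.}
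\]
Choose $G$ equal to a centered coordinate function near $S$, and let $\eta\downarrow0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{sec:sharp}

We first compute $A$ when the noise across $S$ is isotropic. The change of variables below is the one behind displacement convexity \cite{McCann}.

\begin{lemma}[Isotropic noise]\label{lem:gibbs}
If $\Sigma_N=s\,\mathrm{Id}$ with $s>0$, then $A=\partial\cE$, where
\[
 \cE(u):=-\frac s2\log\int_{\R^m}e^{-2V(u,z)/s}\,dz .
\]
\end{lemma}

\begin{proof}
The function $\cE$ is convex by Pr\'ekopa's theorem. It is proper and closed by Lemma~\ref{lem:rescale}(b) and Fatou's lemma. Hence $\partial\cE$ is maximal monotone, and it suffices to show that $\partial\cE\subseteq A_0$.

Let $b\in\partial\cE(u)$, let $\mu$ have density proportional to $e^{-2V(u,\cdot)/s}$, and fix a test. For $0<t<1$, the map $z\mapsto(1-t)z+ta_\eps(z)$ is conjugate to the gradient of a strongly convex function. It is therefore injective with positive Jacobian. Change variables by this map in $\cE((1-t)u+tu')$, and use the convexity of $V$ and Jensen's inequality. This gives
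\begin{align*}
 t\ip b{u'-u}&\le\cE((1-t)u+tu')-\cE(u)\\
 &\le\int\Big[tV(u',a_\eps)-tV(u,\cdot)-\frac s2\log\det\big((1-t)\,\mathrm{Id}+tDa_\eps\big)\Big]d\mu .
\end{align*}
Divide by $t$ and let $t\downarrow0$. Since $\tr Da_\eps=\tr H_\eps$, we get \eqref{eq:VI} with $F_\eps$ in place of $F$. Fatou's lemma gives \eqref{eq:VI} itself.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
In both examples, the first two coordinates are $(u,y)$, the set $S$ is the segment $[-1,1]$ of the $u$-axis, and the summands are $J\pm u$ and $J\pm y$. Thus (U) holds, and the noise in the $(u,y)$-plane has covariance $s\,\mathrm{Id}$ for some $s>0$. The reflected diffusion on $[-1,1]$ with drift $-\cE'$ and variance $s$ has invariant density proportional to
\begin{equation}\label{eq:density}
 e^{-2\cE(u)/s}=\int e^{-2V(u,z)/s}\,dz .
\end{equation}
Put
\[
 \phi(u):=(|u|-1)_+,\qquad q_j(u,y):=\max_{|t|\le1}\big\{2ty-t^2(2+(-1)^ju)\big\}.
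\]
Each $q_j$ is nonnegative, convex, Lipschitz, and semialgebraic. On the rectangle $|u|\le3/2$, $|y|\le1/2$, it equals $y^2/(2+(-1)^ju)$, and there $q_i\le7q_j$ for all $i,j$.

For (i), let $\theta_j:=\exp(-4^j)$ and
\[
 J(u,y):=\phi(u)+\sup_{j\ge1}\big\{10^{-j}q_j(u,y)-\theta_j\big\}.
\]
This function is nonnegative, convex, and Lipschitz, and it vanishes exactly on $S$. It is at most $y^2$ near $0$, so (A1) and (A2) hold with $p_i=0$.

For $\eps\in[\theta_j^{3/4},\theta_j^{1/2}]$, set $R_\eps z:=\sqrt{10^j\eps}\,z$. Then $\theta_j/\eps\to0$, while $\theta_i/\eps\ge\exp(4^{j-1})$ for $i<j$. For bounded $z$ and large $j$, the terms with $i<j$ are therefore negative, and those with $i>j$ are at most $10^{-j}q_j$. Hence
\[
 \frac{J(u,R_\eps z)}\eps=\frac{\phi(u)}\eps+\frac{z^2}{2+(-1)^ju}+o(1)
\]
uniformly for $|u|\le3/2$ and bounded $z$. The corresponding lower bound holds on the whole rectangle.

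The conclusions of Lemma~\ref{lem:rescale} thus hold when $\eps$ is restricted to the intervals with even $j$, with $V=z^2/(2+u)$ for $|u|\le1$. For odd $j$ they hold with $V=z^2/(2-u)$. The rest of Section~\ref{sec:proof} uses only values $\eps_k\in[c\alpha_0,\alpha_0]$. It therefore applies, for each parity, to runs with $\alpha_0\asymp\theta_j^{2/3}$, and Lemmas~\ref{lem:sync} and~\ref{lem:gibbs} apply to the two limits.

Regular steps that tend to zero admit indices $l_j$ with $\alpha_{l_j}\asymp\theta_j^{2/3}$, and the steps have this same order within any bounded clock distance of $l_j$. The argument for \eqref{eq:forget} and formula \eqref{eq:density} show that the first coordinate of $w_{l_j}$ has limiting density proportional to $\sqrt{2+u}$ along even $j$, and to $\sqrt{2-u}$ along odd $j$. This coordinate is half the difference of two summands, so (i) follows.

For (ii), take
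\[
 J(u,y,x):=\phi(u)+\max\big\{q_0(u,y),\ |x|+y^2/10\big\}.
\]
Use a constant step $\alpha$ and start from $(0,0,\vartheta\alpha)$ with $\vartheta\in\{0,1/2\}$. At each step, select a subgradient of one active branch of the maximum, with zero $x$-component if $x=0$. Then $x_{k+1}=\pm x_k$, so $|x_k|=\vartheta\alpha$ for all $k$. The first two coordinates form a run for the planar objective
\[
 J_\alpha(u,y):=\phi(u)+\max\big\{q_0(u,y)-\vartheta\alpha,\ y^2/10\big\}.
\]
These convex functions lie between $\phi+y^2/10$ and $\phi+q_0+y^2/10$. The two bounds give, uniformly in $\alpha$, all that Lemmas~\ref{lem:confine}--\ref{lem:limit} require apart from Lemma~\ref{lem:rescale}: the zero set $S$, the constants $c_\eta$, quadratic growth, locally bounded subgradients, and the bound $o(|w|)$ at $0$. The conclusions of Lemma~\ref{lem:rescale} hold for $h=J_\eps$, with $R_\eps z=\sqrt\eps\,z$ and
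\[
 V(u,z)=\max\big\{z^2/(2+u)-\vartheta,\ z^2/10\big\}\qquad(|u|\le1).
\]
Since $\eps_k=\alpha$ for constant steps, the proof of Theorem~\ref{thm:main} gives a diffusion limit for each $\vartheta$ as $\alpha\to0$. By \eqref{eq:density}, its invariant density is proportional to
\[
 \sqrt{2+u}\,\int\exp\Big(-\frac2s\max\Big\{z^2-\vartheta,\ \frac{(2+u)z^2}{10}\Big\}\Big)dz .
\]
The integral is constant in $u$ for $\vartheta=0$ and strictly decreasing for $\vartheta=1/2$. By Lemma~\ref{lem:sync}, each diffusion converges in law to its invariant measure, so the two diffusions have different laws.
\end{proof}

\section{Concluding remarks}\label{sec:discussion}

For the summands of \cite{Kong}, the measure $\pi$ is uniform on $[-1,1]$. Theorem~\ref{thm:law} shows that the lattice and the minimum-norm selector used there are not essential. Under (A1)--(A3), with regular steps satisfying \eqref{eq:step}, the iterates almost surely fail to converge as soon as one summand varies on $S$. If (U) also holds, averaging restores almost sure convergence for the steps $\alpha_0(k+1)^{-\gamma}$ with $0<\gamma<1/2$. Since $1/2<\gamma\le1$ is the classical square-summable case, $1/2$ is then the only exponent in $(0,1]$ for which the averages have no limit.

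Lemma~\ref{lem:gibbs} says that isotropic noise drives the iterates toward the part of $S$ where the valley is widest. When $V$ is a nondegenerate quadratic form in $z$, the function $\cE$ is a log-determinant, as in \cite{LWA}. For general noise, we describe $A$ only through the inequality \eqref{eq:VI}.

We obtain no rate of convergence and do not treat nonconvex summands. Without (U), the limit of the iterates can depend on the initial point, as it does when all summands equal $J$. We do not know whether, under the remaining hypotheses of Theorem~\ref{thm:law}, the law of $w_k$ must still converge.

\end{document}
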